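# Convex Hulls of Aggregated Quadratic Formulations of the Stable Set Problem: The Theta Body and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stable sets of a graph are the real solutions of the equations $x_i^2=x_i$, one for each vertex, and $x_ix_j=0$, one for each edge. We aggregate all of these equations into $\kappa$ rows, take the closed convex hull of the real solutions, and intersect over all choices of weights. For $\kappa\le2$, we show that this closure is the theta body. For $\kappa=3$, it is strictly stronger on every imperfect graph, and there are $n$-vertex graphs on which every semidefinite relaxation at least as strong has size $2^{n^{\Omega(1)}}$. With more rows, but still a constant number, the improvement over the theta body can be polynomial. Sixteen rows can certify that the stability number is at most five when the theta number is $\Omega(n^{1/18}/\log n)$. For every $\epsilon>0$, a number of rows depending only on $\epsilon$ can certify a constant bound when the theta number is at least $n^{1/2-\epsilon}$.

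*Keywords.* Stable set polytope, aggregation closure, surrogate duality, theta body, semidefinite extension complexity

## 1 Introduction

Constraint aggregation replaces a large nonconvex system by a few linear combinations of its constraints. The aggregated system is easier to convexify, and the intersection of the resulting convex sets is an aggregation closure. A basic question is how much such a closure can gain over the standard convex relaxation of the original system.

For linear packing problems, the gain is small. Bodur et al. [3] show that the closure of $\kappa$-row aggregations is within a factor $\kappa+1$ of the linear programming relaxation, provided that all unit vectors are feasible. For quadratic systems, the standard relaxation is that of Shor. The literature gives conditions under which aggregations describe the convex hull [2, 7, 25], examples in which they do not [6, 7], and computational evidence that multi-row surrogate duals are strong [17].

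Zhou, Gupte and Yıldırım [26] study aggregations of the quadratic edge formulation of the stable set problem. They retain the binary restrictions, so the convex hull of an aggregated set is intractable, and they use its Shor relaxation instead. Their one-row closure equals the theta body, and further rows do not change it. Thus aggregation followed by the Shor relaxation never improves on the theta body.

We ask whether aggregation followed by exact convexification can do so. To keep each aggregated set tractable, we aggregate the equations $x_i^2=x_i$ together with the edge equations. For a fixed number of rows and rational data, the validity of a linear inequality for such a set can be decided in polynomial time [13]. One might expect from [3] that a bounded number of rows gains at most a bounded factor. We show that this is false, and we determine how many rows are needed for any gain at all.

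### 1.1 Our Contributions

The main results are Theorems 3.1, 4.2 and 5.1.

Theorem 3.1 shows that the two-row closure is the theta body of every graph. This fails for three rows on every imperfect graph (Proposition 4.1). Theorem 4.2 shows that no small semidefinite program (SDP) can replace the third row: on an explicit family of graphs, every SDP relaxation contained in the three-row closure has size $2^{n^{\Omega(1)}}$. In particular, $n^{\Omega(1)}$ levels of the Lasserre hierarchy do not imply this closure. Such size bounds are known for the stable set polytope itself [16]. We prove them for the three-row closure, although the two-row closure has a lift of size $n+1$.

Theorem 5.1 shows that a single aggregation with sixteen rows can improve on the theta number by a factor $\Omega(n^{1/18}/\log n)$, and one with $2^{O(1/\epsilon)}$ rows by a factor $n^{1/2-\epsilon}$. The same holds for Schrijver's strengthening of the theta number. Large gaps between the stability number and the theta number are well known [8]. The new point is that a constant number of aggregated equations can close a polynomial gap.

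Theorems 4.2 and 5.1 use different families of graphs. Neither gives an algorithm for finding good weights on a general graph.

Section 2 defines the closures and states the results that we use. Sections 3, 4 and 5 treat two rows, three rows and a bounded number of rows, respectively. Section 6 lists open questions. Appendices A and B prove two technical lemmas.

### 1.2 Notation

A graph $G=(\mathsf V,\mathsf E)$ is simple and has $n$ vertices. Its complement is $\overline G$, and $G[\mathsf U]$ is the subgraph induced by $\mathsf U$. The all-ones vector is $e$, and $x(\mathsf C)=\sum_{i\in\mathsf C}x_i$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The letters $c,C$ denote positive constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. For a symmetric measure $\nu$ on $\mathbb R^d$, we put $\widehat\nu(\xi)=\int\cos(\xi^\top z)\,d\nu(z)$.

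## 2 Background & Preliminaries

### 2.1 The theta body and the aggregation closures

The stable set polytope $\mathsf{STAB}(G)$ is contained in the theta body
$$\mathsf{TH}(G)=\{x:\ \exists X\succeq xx^\top\text{ with }\operatorname{diag}(X)=x\text{ and }X_{ij}=0\text{ for }ij\in\mathsf E\},$$
with equality for perfect graphs. For $w\ge0$,
$$\vartheta(G,w):=\max_{x\in\mathsf{TH}(G)}w^\top x=\max\{\sqrt w^\top Y\sqrt w:\ Y\succeq0,\ \operatorname{tr}Y=1,\ Y_{ij}=0\text{ for }ij\in\mathsf E\};\tag{1}$$
see [14]. We write $\vartheta(G)=\vartheta(G,e)$. Requiring also that $Y$ be entrywise nonnegative gives Schrijver's number $\vartheta'(G)\le\vartheta(G)$ [22].

Let $\mathcal Q(G)$ be the linear span of the polynomials $x_i^2-x_i$ for $i\in\mathsf V$ and $x_ix_j$ for $ij\in\mathsf E$.

**Definition 1.** A *$\kappa$-row aggregation* of $G$ is a set
$$\mathsf Z(q_1,\dots,q_\kappa)=\{x\in\mathbb R^n:\ q_1(x)=\dots=q_\kappa(x)=0\},\qquad q_1,\dots,q_\kappa\in\mathcal Q(G).$$
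The *$\kappa$-row closure* $\mathsf A_\kappa(G)$ is the intersection of the closed convex hulls of all $\kappa$-row aggregations.

Strong duality for the theta body, as in [26, Lemma 4.2], says that for each $w\in\mathbb R^n$ there is a $q\in\mathcal Q(G)$ such that
$$w^\top x-q(x)\le\max_{y\in\mathsf{TH}(G)}w^\top y\qquad\text{for all }x\in\mathbb R^n.$$
Consequently,
$$\mathsf{STAB}(G)\subseteq\mathsf A_{\kappa+1}(G)\subseteq\mathsf A_\kappa(G)\subseteq\mathsf{TH}(G),\qquad\kappa\ge1.\tag{2}$$
The last inclusion is an instance of the description of the Shor relaxation by convex aggregations [11].

### 2.2 Semidefinite lifts and random submatrices

A convex set has a *lift of size $r$* if it is an affine image of an affine section of the cone of $r\times r$ positive semidefinite matrices. The *psd rank* of a nonnegative matrix is the least $r$ for which its entries can be written as $\operatorname{tr}(Y_iX_j)$ with positive semidefinite $r\times r$ matrices $Y_i,X_j$.

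For $f:\{\pm1\}^k\to\mathbb R_+$, let $\operatorname{rk}_N(f)$ be the psd rank of the matrix $(f(\xi_S))$, where $S$ runs over the $k$-subsets of $\{1,\dots,N\}$ and $\xi$ over $\{\pm1\}^N$. Unless stated otherwise, expectations over a cube are uniform.

**Proposition 2.1** (Lee, Raghavendra and Steurer [16, Theorem 3.8]). *Let $f:\{\pm1\}^k\to[0,1]$ and $\varepsilon\in(0,1]$. Suppose that $D:\{\pm1\}^k\to\mathbb R$ satisfies $\mathbb ED=1$, $\mathbb E[Df]<-\varepsilon$, and $\mathbb E[Du^2]\ge0$ for all $u$ of degree at most $t$. Put $\gamma=\varepsilon/\|D\|_\infty$. Then, for $N\ge2k$ and an absolute constant $c>0$,*
$$\operatorname{rk}_N(f)\ge\Big(\frac{c\gamma N}{tk^2\log N}\Big)^{t/2}\gamma^{3/2}\sqrt{\mathbb Ef}.$$

**Proposition 2.2** (cf. Tropp [24]). *Let $A$ be a symmetric $N\times N$ matrix, $N\ge2$, whose entries have absolute value at most $a$ and whose rows have norm at most $b$. Keep each index independently with probability $\delta$. The resulting principal submatrix has expected norm at most*
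$$C\big(a\log N+b\sqrt{\delta\log N}+\delta\|A\|\big),$$
*where $C$ is an absolute constant.*

## 3 One- and Two-Row Aggregations

**Theorem 3.1.** *For every graph $G$, we have $\mathsf A_1(G)=\mathsf A_2(G)=\mathsf{TH}(G)$.*

The joint range of two inhomogeneous quadratics need not be convex. The exceptions are characterized by Flores-Bazán and Opazo [10], and we include a short proof of the part of their result that we need.

**Lemma 3.2.** *Let $f,g$ be quadratic polynomials on $\mathbb R^k$ whose quadratic parts are linearly independent. If the convex hull of the range of $(f,g)$ contains the origin, then $f$ and $g$ have a common zero.*

*Proof.* Suppose not. Then $f+\mathrm ig$ has a continuous argument on $\mathbb R^k$, whose range is an interval. Two points of this interval differ by $\pi$, since otherwise every finite set of values of $(f,g)$ would lie in an open halfplane bounded by a line through the origin. After rotating $(f,g)$, we may therefore assume that $f$ takes both signs on $\{g=0\}$.

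Hence this quadric is disconnected. By the affine classification of real quadrics, there are coordinates $y=(y_1,y',y'')$ in which $g$ is a multiple of $y_1^2-\|y'\|^2-1$, where $y'$ or $y''$ may be absent. The function $f$ has opposite signs on the two sheets, and $y\mapsto-y$ exchanges the sheets. Writing $f=f_2+f_1+f_0$ by degree, we obtain
$$|f_2(y)+f_0|<|f_1(y)|\qquad\text{whenever }g(y)=0.$$

If $y'$ is present, this linear growth forces $f_2$ to vanish on the asymptotic cone $y_1^2=\|y'\|^2$. Then $f_2$ is a multiple of the indefinite form $y_1^2-\|y'\|^2$.

If $y'$ is absent, then $f$ is affine and nowhere zero on each hyperplane $y_1=\pm1$, and hence constant on each. Then $f$ is an affine function of $y_1$ plus a multiple of $y_1^2-1$. Both cases contradict linear independence. $\square$

***Proof of Theorem 3.1.*** By (2), it suffices to find, for any $w\in\mathbb R^n$ and $q_1,q_2\in\mathcal Q(G)$, a point of $\mathsf Z(q_1,q_2)$ whose weight is at least $\max_{x\in\mathsf{TH}(G)}w^\top x$.

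Setting the variables outside $\mathsf U$ to zero maps $\mathcal Q(G)$ into $\mathcal Q(G[\mathsf U])$. We may thus delete the vertices with $w_i\le0$, taking $x=0$ if none remain. The matrix $Y$ in (1) is block diagonal along the components of $\overline G$, so we may also assume that $\overline G$ is connected. If $\overline G$ is bipartite, then $G$ is perfect and a stable set gives the required point. Assume that $\overline G$ is not bipartite. By enlarging their span if necessary, we may take $q_1,q_2$ to be linearly independent.

Let $(x,X)$ attain $\vartheta=\vartheta(G,w)$. The matrix $\operatorname{Diag}(\sqrt w)X\operatorname{Diag}(\sqrt w)/\vartheta$ is feasible in (1), so $w^\top Xw\le\vartheta^2$. Therefore
$$X-xx^\top=\sum_{j=1}^nv_jv_j^\top\qquad\text{with }w^\top v_j=0.$$
The $2n$ points $x\pm\sqrt n\,v_j$ lie in the hyperplane $\Pi=\{y:w^\top y=\vartheta\}$, and every member of $\mathcal Q(G)$ averages to zero over them.

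By Lemma 3.2, it remains to check that the quadratic parts of $q_1,q_2$ are linearly independent on $\Pi$. Otherwise, some nonzero member of $\mathcal Q(G)$ has quadratic part $(w^\top y)(b^\top y)$, with $b\ne0$. Its coefficient of $y_iy_j$ vanishes on each edge $ij$ of $\overline G$, which gives $b_i/w_i=-b_j/w_j$. Since $\overline G$ is connected, the signs of the $b_i$ form a bipartition of $\overline G$, a contradiction. $\square$

## 4 Three-Row Aggregations

### 4.1 Imperfect Graphs

**Proposition 4.1.** *We have $\mathsf A_3(G)=\mathsf{TH}(G)$ if and only if $G$ is perfect.*

*Proof.* Equality for perfect graphs follows from (2). For the converse, note that $\mathcal Q(G[\mathsf U])\subseteq\mathcal Q(G)$ and that points of $\mathsf{TH}(G[\mathsf U])$ extend by zeros to points of $\mathsf{TH}(G)$. By the strong perfect graph theorem [4], it suffices to treat $C_n$ and $\overline{C_n}$ for odd $n\ge5$, with vertex set $\mathbb Z_n$.

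Let $\omega=\exp(\pi\mathrm i(n-1)/n)$, which has order $n$, and let $\lambda=\cos(\pi/n)=-\operatorname{Re}\omega$. Lovász's formulas give $\vartheta(C_n)=n\lambda/(1+\lambda)$ and $\vartheta(\overline{C_n})=(1+\lambda)/\lambda$. With $A$ the adjacency matrix of $C_n$, put
$$B=I+\frac{A}{2\lambda}\quad\text{for }C_n,\qquad B_{jk}=\frac{\lambda+\operatorname{Re}\omega^{j-k}}{1+\lambda}\quad\text{for }\overline{C_n}.$$
In both cases $B\succeq0$, $Be=e/\tau$ for $\tau=\vartheta(G)/n$, and $q_0=x^\top Bx-e^\top x\in\mathcal Q(G)$. The form $P(x_0,x)=(x-\tau x_0e)^\top B(x-\tau x_0e)$ satisfies
$$P(1,x)=\vartheta(G)-e^\top x+q_0(x).$$
Let $U$ be the kernel of $P$. We will find $q_1,q_2,q_3\in\mathcal Q(G)$ whose homogenizations $Q_1,Q_2,Q_3$ satisfy
$$Q_3>0\quad\text{at every nonzero point of }U\text{ where }Q_1=Q_2=0.\tag{3}$$
By compactness, (3) gives $\gamma,\gamma'>0$ such that $P+\gamma Q_3\ge\gamma'$ at all unit vectors where $Q_1=Q_2=0$. Then $e^\top x\le\vartheta(G)-\gamma'$ is valid for $\mathsf Z(q_0+\gamma q_3,q_1,q_2)$, as required.

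For $C_n$, the points of $U$ have $x_j=\tau x_0+\operatorname{Re}(\zeta\omega^j)$ with $\zeta\in\mathbb C$. Take
$$Q_1+\mathrm iQ_2=\sum_j\omega^{-2j}(x_j^2-x_0x_j),\qquad Q_3=\sum_j(x_0x_j-x_j^2).$$
On $U$, the first sum equals $n\zeta^2/4$. At $\zeta=0$, the second equals $n\tau(1-\tau)x_0^2$. This proves (3).

For $\overline{C_n}$, the space $U$ is given by $e^\top x=\vartheta(G)x_0$ and $\sum_j\omega^jx_j=0$, and has dimension $n-2$. A linear functional on the quadratic forms on $U$ is represented by a symmetric matrix $Y$ with rows in $U$. If it annihilates the homogenized edge equations, then
$$\omega^{-1}Y_{j,j-1}+Y_{jj}+\omega Y_{j,j+1}=0,\qquad j\in\mathbb Z_n.$$
Thus $Y_{j,j-1}=Y_{j,j+1}=Y_{jj}/(2\lambda)$. The vertex block of $Y$ is therefore a multiple of $I+A/(2\lambda)$, which is positive semidefinite of rank $n-2$. This block determines $Y$, because $x_0$ is a linear function of $x$ on $U$. Hence there are coordinates $z$ on $U$ in which every such functional is a multiple of the trace. It follows that every traceless form on $U$ comes from $\mathcal Q(G)$. The traceless forms
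$$z_1^2-z_2^2,\qquad z_1z_2,\qquad z_3^2+\dots+z_{n-2}^2-(n-4)z_1^2$$
satisfy (3). $\square$

### 4.2 Comparison with Arbitrary SDP Relaxations

**Theorem 4.2.** *There are a constant $c>0$ and graphs $G$ of arbitrarily large order $n$ such that no convex set $\mathsf K$ with $\mathsf{STAB}(G)\subseteq\mathsf K\subseteq\mathsf A_3(G)$ has a lift of size less than $2^{n^c}$.*

Level $r$ of the Lasserre hierarchy has a lift of size $n^{O(r)}$. On these graphs, it therefore violates an inequality valid for a single three-row aggregation unless $r\ge n^{\Omega(1)}$.

The idea of the proof is that two rows can divide one sum of squares by another, while a third row enforces any number of clique equations.

We use the conflict graph of partial assignments, as in [9]. The vertices of $\Gamma_N$ are the pairs $(I,a)$ with $I\subseteq\{1,\dots,N\}$, $|I|\le24$ and $a\in\{\pm1\}^I$. Two vertices are adjacent if they disagree on a common coordinate. Thus $n=O(N^{24})$. The restrictions of any $\xi\in\{\pm1\}^N$ form a stable set, whose incidence vector we denote by $\chi^\xi$.

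Let $\mathcal C$ be the family of cliques
$$\{(I,a)\}\cup\{(J,b):\ b|_I\ne a\},\qquad I\subseteq J,\quad|J|\le24,\quad a\in\{\pm1\}^I.$$
The affine space $\mathsf L=\{x:\ x(\mathsf C)=1\text{ for all }\mathsf C\in\mathcal C\}$ contains every $\chi^\xi$. On $\mathsf L$, we have $\sum_bx_{J,b}=1$ and $x_{I,a}=\sum_{b|_I=a}x_{J,b}$.

To a function $g=\sum_Ig_I\prod_{i\in I}\xi_i$ of degree at most $24$, associate the linear form
$$\ell_g(x)=\sum_Ig_I\sum_{a\in\{\pm1\}^I}\Big(\prod_{i\in I}a_i\Big)x_{I,a}.$$
Then $\ell_g(\chi^\xi)=g(\xi)$.

**Lemma 4.3.** *Suppose that $f,d,g_j,h_j$ are functions of degree at most $12$ on $\{\pm1\}^N$ with*
$$fd=\sum_jg_j^2,\qquad d=f^2+\sum_jh_j^2.\tag{4}$$
*Then $\ell_f\ge0$ on $\mathsf A_3(\Gamma_N)\cap\mathsf L$.*

*Proof.* We first claim that, if $g,h$ have degree at most $12$, then $\ell_g\ell_h-\ell_{gh}$ agrees on $\mathsf L$ with a member of $\mathcal Q(\Gamma_N)$. By bilinearity, we may take $g,h$ to be monomials, so that both depend only on a set $J$ with $|J|\le24$. On $\mathsf L$, the expression equals
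$$\Big(\sum_bg(b)x_{J,b}\Big)\Big(\sum_bh(b)x_{J,b}\Big)-\sum_bg(b)h(b)x_{J,b}.$$
This polynomial lies in $\mathcal Q(\Gamma_N)$ because the vertices $(J,b)$ form a clique.

By the claim and (4), there are $q_1,q_2\in\mathcal Q(\Gamma_N)$ such that, on $\mathsf L$,
$$q_1=\ell_f\ell_d-\sum_j\ell_{g_j}^2,\qquad q_2=\ell_f^2+\sum_j\ell_{h_j}^2-\ell_d.$$
On $\mathsf L\cap\mathsf Z(q_1,q_2)$, we thus have $\ell_f\ell_d\ge0$ and $\ell_d\ge\ell_f^2$. These imply $\ell_f\ge0$.

To construct the third row, put
$$\pi(x)=\sum_{\mathsf C\in\mathcal C}(1-x(\mathsf C)),\qquad P(x)=\sum_{\mathsf C\in\mathcal C}(1-x(\mathsf C))^2,\qquad r(x)=\|x\|^2-e^\top x.$$
Both $P-\pi$ and $r$ lie in $\mathcal Q(\Gamma_N)$, and $r\ge-n/4$. Fix $\gamma>0$. The set
$$\{x\in\mathsf Z(q_1,q_2):\ \ell_f(x)+\gamma r(x)\le-\gamma n\}$$
is compact and disjoint from $\mathsf L=\{P=0\}$. Hence, for a sufficiently large $W>0$, we have $\ell_f+\gamma r+WP\ge-\gamma n$ throughout $\mathsf Z(q_1,q_2)$.

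Let $q_3=\gamma r+W(P-\pi)$. The linear inequality $\ell_f+W\pi\ge-\gamma n$ is valid for $\mathsf Z(q_1,q_2,q_3)$, and hence for $\mathsf A_3(\Gamma_N)$. Since $\pi=0$ on $\mathsf L$ and $\gamma$ is arbitrary, the lemma follows. $\square$

We apply this to the Motzkin form $M(u,v,z)=u^4v^2+u^2v^4+z^6-3u^2v^2z^2$. It is not a sum of squares of polynomials, but
$$\begin{aligned}(u^2+v^2+z^2)M={}&(u^2vz-vz^3)^2+(uv^2z-uz^3)^2+(u^2v^2-z^4)^2\\&+\tfrac14(uv^3-u^3v)^2+\tfrac34(uv^3+u^3v-2uvz^2)^2;\end{aligned}\tag{5}$$
see [20]. The next lemma is proved in Appendix A.

**Lemma 4.4.** *For every sufficiently large integer $t$, there are integers $k\le N\le t^{O(1)}$ and a linear map $\theta:\mathbb R^k\to\mathbb R^3$ such that $\operatorname{rk}_N(M\circ\theta)>2^t$.*

***Proof of Theorem 4.2.*** Take $k,N,\theta$ from Lemma 4.4, and let $G=\Gamma_N$. For a $k$-subset $S$, write $y=\theta(\xi_S)$ and put
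$$f_S=M(y),\qquad d_S=\|y\|^2\,\|\tfrac16\nabla M(y)\|^2.$$
By (5), $f_Sd_S$ is a sum of squares of functions of degree at most $9$. Since $M(y)=\tfrac16y^\top\nabla M(y)$, Lagrange's identity writes $d_S-f_S^2$ as a sum of squares of functions of degree at most $6$. Lemma 4.3 therefore gives $\ell_{f_S}\ge0$ on $\mathsf K\cap\mathsf L$.

Suppose that $\mathsf K$ has a lift of size $r$. Then so does $\mathsf K\cap\mathsf L$, and we use the standard factorization argument [12]. After passing to a face of the semidefinite cone, we may assume that this lift is strictly feasible. By strong duality, $\ell_{f_S}$ equals $\operatorname{tr}(Y_SX)+c_S$ on the lift, for some $Y_S\succeq0$ and $c_S\ge0$. If $X_\xi$ is a preimage of $\chi^\xi$, then
$$M(\theta(\xi_S))=\operatorname{tr}(Y_SX_\xi)+c_S.$$
Thus $r+1\ge\operatorname{rk}_N(M\circ\theta)>2^t$. Since $n\le t^{O(1)}$, the theorem follows. $\square$

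## 5 Polynomial Improvements with a Bounded Number of Rows

**Theorem 5.1.**

i) *There are graphs $G$ of arbitrarily large order $n$ such that $\vartheta'(G)\ge cn^{1/18}/\log n$, while $e^\top x\le5+o(1)$ is valid for a $16$-row aggregation of $G$.*

ii) *Fix an integer $k\ge2$ and let $D=\binom{10k+28}{2k}$. There are a constant $c_k>0$ and graphs $G$ of arbitrarily large order $n$ such that*
$$\vartheta'(G)\ge c_k\,\frac{n^{1/2-2/(k+3)}}{\log n},$$
*while $e^\top x\le D+o(1)$ is valid for a $(D^2+1)$-row aggregation of $G$.*

The aggregation will force a small matrix of trace $e^\top x$ to be nearly idempotent. The graph will be a random set of points, with two points nonadjacent when their difference is close to a piece of a ruled hypersurface. Because the hypersurface misses the origin, a small aggregation exists. Because its rulings pass close to the origin, the theta number is large.

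### 5.1 An Aggregation from Approximate Rank

**Lemma 5.2.** *Let $\phi_i,\psi_i\in\mathbb R^D$, $i\in\mathsf V$, satisfy $\psi_i^\top\phi_i=1$ and $\|\phi_i\|\|\psi_j\|\le R$ for all $i,j$. Suppose that $|\psi_i^\top\phi_j|\le\eta$ for all distinct nonadjacent $i,j$, and that $\overline G$ has maximum degree at most $\Delta$. If $\beta=\eta R\Delta<1/D$, then*
$$e^\top x\le\frac{D}{1-D\beta}$$
*is valid for a $(D^2+1)$-row aggregation. If $\psi_i=J\phi_i$ for a fixed symmetric matrix $J$, then $\binom{D+1}2+1$ rows suffice.*

*Proof.* Let $H(x)=\sum_ix_i\phi_i\psi_i^\top$ and
$$F(x)=\sum_i(x_i^2-x_i)\phi_i\psi_i^\top+\sum_{(i,j):\,ij\in\mathsf E}x_ix_j(\psi_i^\top\phi_j)\phi_i\psi_j^\top,$$
where the second sum is over ordered pairs. As rows, take the entries of $F$ and the polynomial $\|x\|^2-e^\top x$. If $\psi_i=J\phi_i$, then $F=F'J$ for a symmetric matrix $F'$ with entries in $\mathcal Q(G)$, and we take the entries of $F'$ instead.

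Let $x$ satisfy these equations, and put $t=e^\top x=\|x\|^2=\operatorname{tr}H$. Only distinct nonadjacent pairs contribute to $H^2-H$, so
$$\|H^2-H\|\le\eta R\sum_{(i,j):\,i\ne j,\ ij\notin\mathsf E}|x_i||x_j|\le\beta t.$$
Every complex eigenvalue $\lambda$ of $H$ satisfies $|\lambda||\lambda-1|\le\beta t$, and hence $|\lambda|\le1+\beta t$. Summing the eigenvalues gives $t\le D+D\beta t$. $\square$

For $\eta=0$, this shows that the closures imply Haemers' rank bound [15] over the reals. Polynomial gaps between the theta number and that bound are known over finite fields [19], but Lemma 5.2 needs real vectors. Allowing $\eta>0$ lets us use arbitrary sample points, with no exact algebraic relations among them.

### 5.2 Graphs from Measures

We next turn a lower bound on a Fourier transform into a finite graph. Fix $d$ and $L\ge1$. Let $\nu$ be a symmetric measure on $[-L,L]^d$ with total mass in $[\frac12,1]$. For $h\in(0,\frac12]$, put
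$$\nu_h(z)=\nu\big(z+[-2h,2h]^d\big).$$
The random graph $G(\nu,h,\delta)$ keeps each point of $h\mathbb Z^d\cap[0,4L]^d$ as a vertex, independently with probability $\delta$. Distinct vertices $u,v$ are *nonadjacent* exactly when $\nu(u-v+(-h,h)^d)>0$.

**Lemma 5.3.** *Let $\varepsilon\in(0,1]$, $\rho>0$ and $\delta=\rho/\varepsilon^2\le1$. Suppose that $\nu((-h,h)^d)=0$ and*
$$\widehat\nu\ge-\varepsilon,\qquad\int\nu_h\,d\nu\le\rho,\qquad\nu_h\le\rho/\varepsilon\ \text{ on }\operatorname{supp}\nu.$$
*If $\delta h^{-d}$ is sufficiently large, then with probability at least $1/2$, the graph $G=G(\nu,h,\delta)$ satisfies*
$$n\asymp\delta h^{-d},\qquad\vartheta'(G)\ge\frac{c}{\varepsilon\log(1/h)}.$$
*All constants depend only on $d$ and $L$.*

The proof is in Appendix B. Fourier estimates have been used to show that unit-distance graphs of indefinite forms have infinite Borel or ordinary chromatic number [1, 5]. Here we need a bound that is polynomial in the number of vertices.

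### 5.3 Sixteen Rows

***Proof of Theorem 5.1(i).*** Let $s>0$ tend to zero, and put $h=s^7$. Let $\nu$ be the law of
$$z=t(\cos\varphi,\sin\varphi,1)\pm s(-\sin\varphi,\cos\varphi,0).$$
Here $t$ has density $(1-|t|)_+$, the angle $\varphi$ and the sign are uniform, and the three are independent. The measure $\nu$ is symmetric. It is supported on the hyperboloid $Q(z)=s^2$, where $Q(z)=z_1^2+z_2^2-z_3^2$, so it gives no mass to $(-h,h)^3$.

The characteristic function of $t$ is $\Phi(y)=(\sin(y/2)/(y/2))^2\ge0$, and
$$\widehat\nu(\xi)=\mathbb E_\varphi\big[\Phi(\xi_1\cos\varphi+\xi_2\sin\varphi+\xi_3)\,\cos\big(s(\xi_2\cos\varphi-\xi_1\sin\varphi)\big)\big].$$
Put $r=(\xi_1^2+\xi_2^2)^{1/2}$. If $r\le1/s$, the integrand is nonnegative. For $r>1/s$, the argument of $\Phi$ lies in any given unit interval with probability $O(r^{-1/2})$. Since $\Phi(y)=O((1+y^2)^{-1})$, we obtain $\widehat\nu\ge-C\sqrt s$ everywhere.

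The coordinate $z_3=t$ has bounded density. Given $t$ and the sign, the point $(z_1,z_2)$ is uniform on a circle of radius at least $s$. Hence $\nu_h\le Ch^2/s$ everywhere. Lemma 5.3 applies with $\varepsilon\asymp\sqrt s$, $\rho\asymp h^2/s$ and $\delta\asymp h^2/s^2$. With probability at least $1/2$, it gives
$$n\asymp s^{-9},\qquad\vartheta'(G)\ge\frac{cs^{-1/2}}{\log(1/s)}\ge\frac{cn^{1/18}}{\log n}.$$

The support of $\nu$ is the image of two fixed rectangles under maps with bounded Lipschitz constants. Only $O(h^{-2})$ points of $h\mathbb Z^3$ lie within distance $2h$ of it. By the Chernoff bound and a union bound over the $O(h^{-3})$ grid points, $\overline G$ has maximum degree $\Delta=O(\delta h^{-2})=O(s^{-2})$ with probability $1-o(1)$. Fix a graph with all these properties.

Put $\phi_u=(1,u,Q(u))\in\mathbb R^5$. Expanding $Q(u-v)$ gives a symmetric matrix $J$ of norm $O(s^{-2})$ with
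$$\phi_u^\top J\phi_v=1-Q(u-v)/s^2.$$
This equals $1$ for $u=v$, and is $O(h/s^2)=O(s^5)$ for distinct nonadjacent $u,v$. Lemma 5.2 applies with $\psi_u=J\phi_u$, $D=5$, $R=O(s^{-2})$ and $\beta=O(s)$. It uses $\binom62+1=16$ rows. $\square$

### 5.4 Approaching the Square Root

We now replace the lines of the hyperboloid by subspaces of dimension $k$.

***Proof of Theorem 5.1(ii).*** Constants in this proof may depend on $k$. Let $s>0$ tend to zero, and put $h=s^8$. On $\mathbb R^{2k}$, let $Q(a,b)=a^\top b$ and $p=s(e_1,e_1)$, so that $Q(p)=s^2$.

Let $a\in\mathbb R^k$ have independent coordinates, each a sum of $2k$ independent uniform variables on $[-1,1]$. Each coordinate has bounded density and characteristic function $\Phi(y)=(\sin y/y)^{2k}\in[0,1]$. Independently, let $S$ be a skew-symmetric matrix whose entries above the diagonal are independent and uniform on $[-1,1]$. Then $Q(a,Sa)=0$. Let $\nu^0$ be the law of $(a,Sa)\pm p$ with an independent uniform sign. Let $\nu$ be the part of $\nu^0$ that comes from the event $\|a\|_\infty\ge s$. Both measures are symmetric, and $\nu^0-\nu$ has mass $O(s^k)$.

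*The Fourier transform.* For $\xi,\zeta\in\mathbb R^k$,
$$\widehat{\nu^0}(\xi,\zeta)=\cos\big(s(\xi_1+\zeta_1)\big)\ \mathbb E_S\prod_{i=1}^k\Phi\big((\xi+S^\top\zeta)_i\big).\tag{6}$$
This can be negative only if $|\xi_1+\zeta_1|\ge1/s$. Assume this inequality, and choose $j$ with $|\zeta_j|=\|\zeta\|_\infty$.

If $|\zeta_j|<1/(2ks)$, then $|(\xi+S^\top\zeta)_1|\ge1/(2s)$, and the product in (6) is $O(s^{2k})$.

Otherwise, bound the factor with index $j$ by one, and condition on the entries of $S$ outside row and column $j$. The remaining $k-1$ factors depend on the independent variables $S_{ji}\zeta_j$. Each has expectation at most $\|\Phi\|_{L^1}/(2|\zeta_j|)=O(s)$. In both cases, and after removing the mass $O(s^k)$, we have $\widehat\nu\ge-Cs^{k-1}$.

*Masses of small cubes.* The same conditioning shows that, for fixed $a'\ne0$, the vector $Sa'$ lies in a given cube of side $4h$ with probability at most $(2h/\|a'\|_\infty)^{k-1}$.

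Consider a point $z=(a,Sa)\pm p$ with $\|a\|_\infty\ge s$. Suppose that another such point $(a',S'a')\pm p$, with either sign, lies in $z+[-2h,2h]^{2k}$. Then $\|a-a'\|_\infty\le3s$, and so $\|a\|_\infty\le4\|a'\|_\infty$. For each sign, $a'$ is confined to a cube of side $4h$. Therefore
$$\nu_h(z)\le Ch^{2k-1}\|a\|_\infty^{1-k}.$$
The function $\|a\|_\infty^{1-k}$ is locally integrable on $\mathbb R^k$. It follows that
$$\int\nu_h\,d\nu\le Ch^{2k-1},\qquad\nu_h\le Ch^{2k-1}s^{1-k}\ \text{ on }\operatorname{supp}\nu.$$

*The graph.* Put $m=2k+7$ and
$$P(z)=\Big(\frac{Q(z-p)\,Q(z+p)}{s^4}\Big)^m.$$
Within distance $O(h)$ of $\operatorname{supp}\nu$, one factor of the numerator is $O(h)$ and the other is $O(s)$. Thus $P=O(s^{5m})$ there. Since $P(0)=1$, we also get $\nu((-h,h)^{2k})=0$. Lemma 5.3 applies with $\varepsilon\asymp s^{k-1}$ and $\rho\asymp h^{2k-1}$. It gives a graph with
$$n\asymp h^{-1}s^{2-2k}=s^{-2k-6},\qquad\vartheta'(G)\ge\frac{cs^{1-k}}{\log(1/s)}.$$
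This is the claimed lower bound, because $(k-1)/(2k+6)=1/2-2/(k+3)$.

*The aggregation.* Let $\phi_v$ list the monomials of degree at most $4m$ in $v\in\mathbb R^{2k}$. There are $\binom{2k+4m}{2k}=D$ of them. Let $\psi_u$ be the coefficient vector of $v\mapsto P(u-v)$, so that $\psi_u^\top\phi_v=P(u-v)$. Lemma 5.2 applies with $\eta=O(s^{5m})$, $R=O(s^{-4m})$ and $\Delta\le n$. Hence $\beta=O(s^{m-2k-6})=O(s)$, which completes the proof. $\square$

## 6 Concluding Remarks and Future Directions

For two aggregated rows, exact convexification gives the same closure as the Shor relaxation. From three rows on, the two closures differ on every imperfect graph, and from sixteen rows on they can differ by a polynomial factor. Several questions remain.

i) What is the least $\kappa$ for which the improvement of $\mathsf A_\kappa(G)$ over $\mathsf{TH}(G)$ is not bounded by a constant factor? Theorems 3.1 and 5.1 place it between $3$ and $16$.

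ii) Can a bounded number of rows improve on the theta number by a factor $n^{1/2+\epsilon}$ for some $\epsilon>0$?

iii) Can a fixed number of rows improve on every fixed level of the Lasserre hierarchy by a factor of two? Theorem 4.2 gives no such factor. The graphs in Theorem 5.1 have bounded stability number, so a fixed level is exact on each of those families.

iv) What is the complexity of linear optimization over $\mathsf A_3(G)$?

## References

[1] M. Bardestani and K. Mallahi-Karai. "On a generalization of the Hadwiger–Nelson problem". *Israel Journal of Mathematics* 217 (2017).

[2] G. Blekherman, S. S. Dey, and S. Sun. "Aggregations of quadratic inequalities and hidden hyperplane convexity". *SIAM Journal on Optimization* 34 (2024).

[3] M. Bodur, A. Del Pia, S. S. Dey, M. Molinaro, and S. Pokutta. "Aggregation-based cutting-planes for packing and covering integer programs". *Mathematical Programming* 171 (2018).

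[4] M. Chudnovsky, N. Robertson, P. Seymour, and R. Thomas. "The strong perfect graph theorem". *Annals of Mathematics* 164 (2006).

[5] J. Davies. "Chromatic number of spacetime is infinite". Preprint (2023).

[6] S. S. Dey, D. Han, and Y. Wang. "Aggregation of bilinear bipartite equality constraints and its application to structural model updating problem". *Journal of Global Optimization* 94 (2026).

[7] S. S. Dey, G. Muñoz, and F. Serrano. "On obtaining the convex hull of quadratic inequalities via aggregations". *SIAM Journal on Optimization* 32 (2022).

[8] U. Feige. "Randomized graph products, chromatic numbers, and the Lovász $\vartheta$-function". *Combinatorica* 17 (1997).

[9] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. "Interactive proofs and the hardness of approximating cliques". *Journal of the ACM* 43 (1996).

[10] F. Flores-Bazán and F. Opazo. "Characterizing the convexity of joint-range for a pair of inhomogeneous quadratic functions and strong duality". *Minimax Theory and its Applications* 1 (2016).

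[11] T. Fujie and M. Kojima. "Semidefinite programming relaxation for nonconvex quadratic programs". *Journal of Global Optimization* 10 (1997).

[12] J. Gouveia, P. A. Parrilo, and R. R. Thomas. "Lifts of convex sets and cone factorizations". *Mathematics of Operations Research* 38 (2013).

[13] D. Grigoriev and D. V. Pasechnik. "Polynomial-time computing over quadratic maps I: sampling in real algebraic sets". *Computational Complexity* 14 (2005).

[14] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988, Chap. 9.

[15] W. Haemers. "On some problems of Lovász concerning the Shannon capacity of a graph". *IEEE Transactions on Information Theory* 25 (1979).

[16] J. R. Lee, P. Raghavendra, and D. Steurer. "Lower bounds on the size of semidefinite programming relaxations". *Proceedings of STOC* (2015). Full version: arXiv:1411.6317.

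[17] B. Müller, G. Muñoz, M. Gasse, A. Gleixner, A. Lodi, and F. Serrano. "On generalized surrogate duality in mixed-integer nonlinear programming". *Mathematical Programming* 192 (2022).

[18] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[19] R. Peeters. "Orthogonal representations over finite fields and the chromatic number of graphs". *Combinatorica* 16 (1996).

[20] B. Reznick. "Some concrete aspects of Hilbert's 17th problem". *Contemporary Mathematics* 253 (2000).

[21] C. Scheiderer. "Spectrahedral shadows". *SIAM Journal on Applied Algebra and Geometry* 2 (2018).

[22] A. Schrijver. "A comparison of the Delsarte and Lovász bounds". *IEEE Transactions on Information Theory* 25 (1979).

[23] G. Stengle. "Complexity estimates for the Schmüdgen Positivstellensatz". *Journal of Complexity* 12 (1996).

[24] J. A. Tropp. "Norms of random submatrices and sparse approximation". *Comptes Rendus Mathématique* 346 (2008).

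[25] U. Yıldıran. "Convex hull of two quadratic constraints is an LMI set". *IMA Journal of Mathematical Control and Information* 26 (2009).

[26] H. Zhou, A. Gupte, and E. A. Yıldırım. "Aggregated quadratic formulations and semidefinite relaxations of the stable set polytope". Preprint (2026).

## A The Motzkin Form on the Discrete Cube

We first quantify the familiar fact that a function whose lowest-order term is $M$ is not a sum of squares; compare [21]. The use of derivative inequalities to obtain degree bounds for sums of squares goes back to Stengle [23]. For $\varphi\in\mathbb R^3$, we take $\sin\varphi$ coordinatewise.

**Lemma A.1.** *Let $t\ge3$, and let $\sigma$ be a sum of squares of real trigonometric polynomials of degree at most $t$ in each of three variables. Then*
$$\sup_\varphi|\sigma(\varphi)-M(\sin\varphi)|\ge ct^{-24}$$
*for an absolute constant $c>0$.*

*Proof.* The sums of squares form a closed cone among the polynomials of degree at most six, and this cone does not contain $M$. Take a separating functional, add a small multiple of the Gaussian expectation, and rescale. This gives a linear functional $\Lambda$ with
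$$\Lambda(M)=-1,\qquad\Lambda(p^2)\ge c\|p\|^2\quad\text{for }\deg p\le3,$$
where $\|p\|$ is the Euclidean norm of the coefficients. For $0<\tau\le1/t$, let $\Lambda_\tau(F)$ be the value of $\Lambda$ on the Taylor polynomial of degree six of $F(\tau\varphi)$ at the origin. Then $\Lambda_\tau(M(\sin\varphi))=-\tau^6$.

Let $\gamma$ be the supremum in the statement. We may assume that $\gamma\le1$. Bernstein's inequality, applied to $\sigma-M(\sin\varphi)$, gives
$$\Lambda_\tau(\sigma)\le-\tau^6+C\gamma.$$

Write $\sigma=\|g\|^2$ for a vector $g$ of trigonometric polynomials, so that $\|g(\varphi)\|\le C$. Apply Bernstein's inequality to the inner products of $g$ with unit vectors. It shows that each Taylor coefficient of total degree $j$ of $g(\tau\varphi)$ has norm at most $C(t\tau)^j$, whatever the length of $g$. Let $p$ be the part of degree at most three. The rest vanishes to order four, so its square does not contribute to $\Lambda_\tau$. Hence
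$$\Lambda_\tau(\sigma)\ge c\|p\|^2-C\|p\|(t\tau)^4\ge-C(t\tau)^8.$$
Together these give $\tau^6\le C\gamma+C(t\tau)^8$. Taking $\tau$ to be a small constant multiple of $t^{-4}$ proves the lemma. $\square$

***Proof of Lemma 4.4.*** Let $l=\lceil C_0t^{24}\rceil$ for a large constant $C_0$. Split $k=3l^2$ variables into three blocks of size $l^2$. Let $\theta_a(\xi)$ be the sum of block $a$ divided by $l$, and put $f=M\circ\theta$. Let $\Sigma$ be the cone of sums of squares of functions of degree at most $t$ on $\{\pm1\}^k$. We claim that
$$\mathbb E|f-\sigma|\ge cl^{-4}\qquad\text{for all }\sigma\in\Sigma.\tag{7}$$

By averaging, we may assume that $\sigma$ is invariant under permutations within blocks. If all three block sums of a point lie in $[-l,l]$, then its orbit has probability at least $cl^{-3}$. At every such point,
$$|f-\sigma|\le Cl^3\,\mathbb E|f-\sigma|.\tag{8}$$

In each block, fix $l^2-l$ coordinates with sum zero. Choose all other coordinates independently, with mean $\sin\varphi_a$ in block $a$, and write $\mathbb E_\varphi$ for the resulting expectation. Every outcome satisfies (8). The vector $\theta$ lies in $[-1,1]^3$, has mean $\sin\varphi$, and has coordinate variances at most $1/l$. Thus
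$$\mathbb E_\varphi f=M(\sin\varphi)+O(1/l).$$

For a multilinear $u$ of degree at most $t$, expansion about the mean $\bar\xi$ gives the biased Parseval identity [18]
$$\mathbb E_\varphi u^2=\sum_I\Big(\partial_Iu(\bar\xi)\prod_{i\in I}\cos\varphi_{a(i)}\Big)^2.$$
Here $I$ runs over the sets of free coordinates, and $a(i)$ is the block containing $i$. Each bracket is a trigonometric polynomial of degree at most $t$. Lemma A.1 therefore applies to $\mathbb E_\varphi\sigma$, and yields
$$ct^{-24}\le C/l+Cl^3\,\mathbb E|f-\sigma|.$$
This proves (7) when $C_0$ is large.

The function $f_0=f/(3l^6)$ takes values in $[0,1]$. By (7), its $L^1$ distance from $\Sigma$ is at least $3\gamma_0$, where $\gamma_0=cl^{-10}\le1$. Separation gives a function $D_0$ with
$$|D_0|\le1,\qquad\mathbb E[D_0\sigma]\ge0\ \text{ for }\sigma\in\Sigma,\qquad\mathbb E[D_0f_0]\le-3\gamma_0.$$
Put $\mu=\mathbb ED_0+\gamma_0\ge\gamma_0$, $D=(D_0+\gamma_0)/\mu$ and $\varepsilon=\gamma_0/\mu$. These satisfy the hypotheses of Proposition 2.1, with $\varepsilon/\|D\|_\infty\ge\gamma_0/2$. We also have $\mathbb Ef_0\ge3\gamma_0$, since $0\in\Sigma$. For $N=l^{17}$ and large $t$, we conclude that
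$$\operatorname{rk}_N(f)=\operatorname{rk}_N(f_0)\ge cl^{-20}\Big(\frac{cl^3}{t\log l}\Big)^{t/2}>2^t.\qquad\square$$

## B Discretization and Sampling

***Proof of Lemma 5.3.*** Let $\Omega=h\mathbb Z^d\cap[0,4L]^d$ and $N=|\Omega|\asymp h^{-d}$. Put $T(y)=\prod_i(1-|y_i|/h)_+$ and
$$K_{uv}=\int T(u-v-z)\,d\nu(z),\qquad u,v\in\Omega.$$
The matrix $K$ is symmetric and nonnegative. It vanishes on the diagonal and on every pair that can be an edge of $G$. The translates of $T$ by $h\mathbb Z^d$ sum to one. Hence every row sum of $K$ is at most one. The rows indexed by points farther than $L+h$ from the boundary of the box have sum at least $1/2$, so $e^\top Ke\ge cN$.

For $y\in\mathbb R^\Omega$, let $g$ be the function equal to $y_u$ on $u+[0,h)^d$ and to zero elsewhere. By Plancherel's theorem,
$$y^\top Ky=h^{-d}\iint g(x)g(x-z)\,dx\,d\nu(z)\ge-\varepsilon h^{-d}\int g^2=-\varepsilon\|y\|^2.$$
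Thus $K\succeq-\varepsilon I$. Moreover, $T(u-v-z)>0$ implies $K_{uv}\le\nu_h(z)$. It follows that
$$K_{uv}\le\rho/\varepsilon=\delta\varepsilon,\qquad\sum_vK_{uv}^2=\int\sum_vK_{uv}T(u-v-z)\,d\nu(z)\le\rho.$$

Write $K=K'+K''$, where $K'$ is the spectral part of $K$ with eigenvalues greater than $\varepsilon$. Then $\|K''\|\le\varepsilon$. Since $0\preceq K'\preceq K^2/\varepsilon$, the entries of $K'$ have absolute value at most $\delta\varepsilon$. Those of $K''$ therefore have absolute value at most $2\delta\varepsilon$. Since $(K'')^2\preceq K^2$, the rows of $K''$ have norm at most $\sqrt\rho=\varepsilon\sqrt\delta$.

Let $\mathsf V$ be the random vertex set, and use it as a subscript for principal submatrices. By Proposition 2.2 and Markov's inequality, with probability at least $3/4$,
$$K_{\mathsf V}\succeq K''_{\mathsf V}\succeq-\lambda I,\qquad\lambda=C\delta\varepsilon\log N.$$
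The sum $e^\top K_{\mathsf V}e$ has mean at least $c\delta^2N$. Its variance is at most
$$2\delta^2\sum_{u,v}K_{uv}^2+4\delta^3\sum_u\Big(\sum_vK_{uv}\Big)^2\le6\delta^3N,$$
because $\rho\le\delta$. When $\delta N$ is large, Chebyshev's inequality gives both $n\asymp\delta N$ and $e^\top K_{\mathsf V}e\ge c\delta^2N$ with probability at least $3/4$.

When all these events occur, $Y=(I+K_{\mathsf V}/\lambda)/n$ is entrywise nonnegative and feasible in (1). Therefore
$$\vartheta'(G)\ge\frac{e^\top K_{\mathsf V}e}{\lambda n}\ge\frac{c}{\varepsilon\log(1/h)}.\qquad\square$$
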